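# A Short Proof of the Approximation Theorems for Neural Networks of Rational r-th Powers

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network operators, Sigmoidal functions, Pointwise and uniform convergence, Lipschitz classes.

**ABSTRACT**

This note gives a short proof of the pointwise and uniform approximation theorem of I. J. Mohammad and A. J. Mohammad for the networks $Q_r$. The proof rests on one inequality, obtained by writing the kernel as an integral of $\sigma'$ and counting how often the intervals of integration overlap. It needs no infinite series and no decay or shape properties of the kernel. The same inequality gives the order $n^{-v}$ on $\mathrm{Lip}(v)$ for every $0<v\le1$ and every decay exponent $\alpha>0$, with a constant independent of $r$. This contains both of their theorems on the order of approximation and improves the second. The constant is evaluated for three activation functions.

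## 1. Introduction

A feed-forward neural network (NN) with one hidden layer and activation $\sigma$ is a function

$$N(\mathbf x)=\sum_{j=0}^{m}c_j\,\sigma(\boldsymbol\alpha_j\cdot\mathbf x+\beta_j),\qquad \mathbf x\in\mathbb R^s. \tag{1}$$

NN operators are related constructions whose coefficients are samples of the function to be approximated. In 2009, Chen and Cao [1] studied such operators for the logistic function.

In 2013, Costarelli and Spigler [2, 3] treated a general class of sigmoidal functions. For bounded $f$ on $\mathcal R=[a_1,b_1]\times\dots\times[a_s,b_s]$, their operators are

$$F_n(f;\mathbf x)=\frac{\sum_{\mathbf k}\Psi_\sigma(n\mathbf x-\mathbf k)f(\mathbf k/n)}{\sum_{\mathbf k}\Psi_\sigma(n\mathbf x-\mathbf k)}, \tag{2}$$

where $\mathbf k$ runs over $\mathbb Z^s\cap n\mathcal R$ and

$$\Phi_\sigma(t)=\tfrac12[\sigma(t+1)-\sigma(t-1)],\qquad \Psi_\sigma(\mathbf x)=\prod_{i=1}^s\Phi_\sigma(x_i). \tag{3}$$

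In 2022, Mohammad and Mohammad [4] replaced $\Psi_\sigma$ by $\Psi_\sigma^r$. They proved pointwise and uniform convergence (their main result, Theorem 3.1) and estimates on Lipschitz classes (Theorems 3.2 and 3.3). Their argument follows [2, 3]. It uses the decay of the kernel, bounds for its lattice series and their tails, a bound for the denominator and, for the rates, discrete moments. The proofs of their kernel lemmas are referred to [2, 3].

For $r=1$, two other works are close to this note. Coroianu, Costarelli and Kadak [5] related the error to the asymptotic behaviour of $\sigma$, reducing the multivariate case to the univariate one. Anastassiou [6] treated general sigmoids that are convex on the left half-line and concave on the right. He bounded the tail of the kernel series by the tail of the sigmoid, so convergence without a prescribed decay rate is not new. I describe [5, 6] from their abstracts and from memory, and claim no priority for the statements when $r=1$.

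The present note replaces all the kernel lemmas by one estimate, Lemma 3.1. Its reduction to one coordinate and its use of a single term to bound the denominator are familiar from [3, 4, 5]. Its counting step is a lattice analogue of the integrability of $\sigma(\cdot+1)-\sigma(\cdot)$ for $\sigma$ of bounded variation, used for example by Siegel and Xu [7]. The simplification comes from applying this count directly to the error, after which each theorem follows by a substitution.

## 2. Construction of the Neural Network and Preliminary Results

**Definition 2.1.** A function $\sigma:\mathbb R\to\mathbb R$ is *sigmoidal* if it is measurable and has limit $0$ at $-\infty$ and limit $1$ at $+\infty$.

In [4], $\sigma$ is a non-decreasing sigmoidal function with $\sigma(2)>\sigma(0)$ such that:

i) $\sigma\in C^2(\mathbb R)$, and $\sigma$ is concave on $[0,\infty)$;

ii) $\sigma-\frac12$ is odd;

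iii) $\sigma(t)=\mathcal O(|t|^{-1-\alpha})$ as $t\to-\infty$, for some $\alpha>0$.

Throughout this note we assume only that **$\sigma$ is a non-decreasing sigmoidal function of class $C^1$** with

$$c:=\min\{\sigma(1)-\sigma(0),\ \sigma(0)-\sigma(-1)\}>0. \tag{4}$$

Every $\sigma$ allowed in [4] qualifies. Indeed, the two differences in (4) are equal by (ii), and (i) gives $\sigma(1)-\sigma(0)\ge\frac12[\sigma(2)-\sigma(0)]>0$. Note that $\sigma'\ge0$ and $\int_{\mathbb R}\sigma'=1$.

**Definition 2.2** [3]. Let $0<v\le1$. A function $f\in C^0(\mathcal R)$ belongs to $\mathrm{Lip}(v)$ if there are $C,\gamma>0$ such that $|f(\mathbf y)-f(\mathbf x)|\le C\|\mathbf y-\mathbf x\|_2^v$ whenever $\mathbf x,\mathbf y\in\mathcal R$ and $\|\mathbf y-\mathbf x\|_2\le\gamma$.

We take $n$ large enough that $n(b_i-a_i)\ge1$ for every $i$, and put $J_i=\mathbb Z\cap[na_i,nb_i]$.

## 3. Main Results

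**Definition 3.1** [4]. For bounded $f:\mathcal R\to\mathbb R$ and $r\ge1$, let

$$Q_r(f;\mathbf x)=\frac{\sum_{\mathbf k}\Psi_\sigma^r(n\mathbf x-\mathbf k)f(\mathbf k/n)}{\sum_{\mathbf k}\Psi_\sigma^r(n\mathbf x-\mathbf k)},\qquad \mathbf x\in\mathcal R, \tag{5}$$

where $\mathbf k$ runs over $J_1\times\dots\times J_s$. Here $r$ need not be an integer. The next proof shows in particular that the denominator is positive.

**Lemma 3.1.** *Let $\mathbf x\in\mathcal R$, and let $w:[0,\infty)\to[0,\infty)$ be non-decreasing with $|f(\mathbf y)-f(\mathbf x)|\le w(\|\mathbf y-\mathbf x\|_\infty)$ for all $\mathbf y\in\mathcal R$. Then*

$$|Q_r(f;\mathbf x)-f(\mathbf x)|\le\frac{2s}{c}\int_{\mathbb R}w\Big(\frac{1+|u|}{n}\Big)\sigma'(u)\,du. \tag{6}$$

**Proof.** Fix $i$, and put $t=nx_i$, $I_k=[t-k-1,\ t-k+1)$ and $M=\max_{j\in J_i}\Phi_\sigma(t-j)$. The interval $[na_i,nb_i]$ contains $t$ and has length at least $1$, so $|t-j|\le1$ for some $j\in J_i$. Then $I_j$ contains $(0,1)$ or $(-1,0)$, whence $M\ge c/2$. Since $r\ge1$, for each $k\in J_i$ we get

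$$p_i(k):=\frac{\Phi_\sigma^r(t-k)}{\sum_{j\in J_i}\Phi_\sigma^r(t-j)}\le\Big(\frac{\Phi_\sigma(t-k)}{M}\Big)^r\le\frac{\Phi_\sigma(t-k)}{M}\le\frac1c\int_{I_k}\sigma'(u)\,du.$$

For $u\in I_k$ we have $|t-k|\le1+|u|$, and each real $u$ lies in at most two of the intervals $I_k$. Therefore

$$\sum_{k\in J_i}p_i(k)\,w\Big(\Big|\frac kn-x_i\Big|\Big)\le\frac2c\int_{\mathbb R}w\Big(\frac{1+|u|}{n}\Big)\sigma'(u)\,du. \tag{7}$$

The coefficient of $f(\mathbf k/n)$ in (5) is $p_1(k_1)\cdots p_s(k_s)$, and each $p_i$ has sum $1$. Using $w(\|\mathbf z\|_\infty)\le\sum_i w(|z_i|)$, we obtain

$$|Q_r(f;\mathbf x)-f(\mathbf x)|\le\sum_{\mathbf k}p_1(k_1)\cdots p_s(k_s)\sum_{i=1}^s w\Big(\Big|\frac{k_i}n-x_i\Big|\Big)=\sum_{i=1}^s\sum_{k\in J_i}p_i(k)\,w\Big(\Big|\frac kn-x_i\Big|\Big).$$

Now apply (7) for each $i$. □

The main theorem of [4] follows by taking $w$ to be a modulus of continuity.

**Theorem 3.1.** *Let $f:\mathcal R\to\mathbb R$ be bounded. Then $\lim_{n\to\infty}Q_r(f;\mathbf x)=f(\mathbf x)$ at every point $\mathbf x\in\mathcal R$ where $f$ is continuous. If $f\in C^0(\mathcal R)$, then*

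$$\lim_{n\to\infty}\|Q_r(f;\cdot)-f\|_\infty=0.$$

*Both limits are uniform in $r\ge1$.*

**Proof.** In Lemma 3.1 take

$$w(\delta)=\sup\{|f(\mathbf y)-f(\mathbf x)|:\ \mathbf y\in\mathcal R,\ \|\mathbf y-\mathbf x\|_\infty\le\delta\}.$$

Then $w\le2\|f\|_\infty$, and $w(\delta)\to0$ as $\delta\to0$ by continuity at $\mathbf x$. Cutting at $|u|=\sqrt n$, the integral in (6) is at most

$$w\Big(\frac{1+\sqrt n}{n}\Big)+2\|f\|_\infty\big[\sigma(-\sqrt n)+1-\sigma(\sqrt n)\big],$$

which tends to $0$ and does not involve $r$. If $f\in C^0(\mathcal R)$, take the supremum defining $w$ over $\mathbf x\in\mathcal R$ as well. Uniform continuity gives $w(\delta)\to0$, and the bound is now independent of $\mathbf x$. □

Taking $w$ to be a power gives the order of approximation.

**Theorem 3.2.** *Suppose that $\mu:=\int_{\mathbb R}|u|\,\sigma'(u)\,du<\infty$. This holds whenever $\sigma$ satisfies (ii) and (iii), for any $\alpha>0$. If $f\in\mathrm{Lip}(v)$ with $0<v\le1$, there is a constant $L$ such that $|f(\mathbf y)-f(\mathbf x)|\le L\|\mathbf y-\mathbf x\|_\infty^v$ for all $\mathbf x,\mathbf y\in\mathcal R$. For any such $L$ and all $r\ge1$,*

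$$\|Q_r(f;\cdot)-f\|_\infty\le\frac{2(1+\mu)}{c}\,sL\,n^{-v}. \tag{8}$$

**Proof.** Writing $|u|=\int_0^{|u|}dt$ and changing the order of integration gives

$$\mu=\int_0^\infty[\sigma(-t)+1-\sigma(t)]\,dt.$$

Under (ii) the integrand equals $2\sigma(-t)$, which is integrable under (iii).

One may take $L=s^{v/2}\max\{C,\,2\|f\|_\infty\gamma^{-v}\}$: use Definition 2.2 when $\|\mathbf y-\mathbf x\|_2\le\gamma$, and the bound $2\|f\|_\infty$ otherwise. Finally, apply Lemma 3.1 with $w(\delta)=L\delta^v$ and use $(1+|u|)^v\le1+|u|$. □

**Remark 3.1.** Theorems 3.2 and 3.3(i) of [4] give $\mathcal O(n^{-v})$ when $v<\alpha$. For $v\ge\alpha$, Theorem 3.3(ii) of [4] gives $\mathcal O(n^{-\alpha+\varepsilon})$ for $0<\varepsilon<\alpha$. Estimate (8) contains all three statements and strictly improves the last.

**Remark 3.2.** The order in (8) is best possible. Choose a non-integer $\xi\in[a_1,b_1]$ and let $f(\mathbf x)=|x_1-\xi|^v$, which is in $\mathrm{Lip}(v)$. Since (5) is an average of samples, the error at any point with $x_1=\xi$ is at least $n^{-v}\operatorname{dist}(n\xi,\mathbb Z)^v$. This is not $o(n^{-v})$, because

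$$\operatorname{dist}(n\xi,\mathbb Z)+\operatorname{dist}((n+1)\xi,\mathbb Z)\ge\operatorname{dist}(\xi,\mathbb Z)>0.$$

## 4. Numerical Example

Table 1 lists the constant $K=2(1+\mu)/c$ of (8) for three activation functions that satisfy (i)–(iii). In each case $c=\sigma(1)-\frac12$ and $\mu=2\int_0^\infty\sigma(-t)\,dt$.

**Table 1: Constants in the bound $KsLn^{-v}$**

| Activation function | $c$ | $\mu$ | $K$ (rounded up) |
|---|---|---|---|
| $\sigma_l(t)=(1+e^{-t})^{-1}$ | $\frac12\tanh\frac12$ | $2\ln2$ | 20.66 |
| $\sigma_h(t)=\frac12(1+\tanh t)$ | $\frac12\tanh1$ | $\ln2$ | 8.90 |
| $\sigma_a(t)=\frac12\big(1+t/\sqrt{1+t^2}\big)$ | $1/(2\sqrt2)$ | $1$ | 11.32 |

**Example 4.1.** Consider the test function $h(x,y)=\frac14(x+y)^3$ of [4] on $[0,1]^2$. Both partial derivatives are bounded by $3$, so we may take $v=1$ and $L=6$. With the activation $\sigma_a$, estimate (8) gives the worst-case bound

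$$\|Q_r(h;\cdot)-h\|_\infty\le\frac{96\sqrt2}{n}\qquad(n\ge1,\ r\ge1).$$

Since $\sigma_a(-t)\sim1/(4t^2)$ as $t\to\infty$, condition (iii) holds only for $\alpha\le1$. The theorems of [4] therefore give only $\mathcal O(n^{-1+\varepsilon})$ in this case.

## Conclusions

All three approximation theorems of [4] follow from inequality (6), whose proof uses only finite sums and the fundamental theorem of calculus. Convergence requires no symmetry, concavity or decay rate of $\sigma$ once (4) holds. If $\sigma'$ also has a finite first absolute moment, then $Q_r$ attains the sharp order $n^{-v}$ on every class $\mathrm{Lip}(v)$, uniformly in $r$.
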